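# Signal Propagation through ReLUs in Hyperbolic Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized neural network can only be trained well if it keeps different inputs apart. For Gaussian networks of finite width with rectified linear units, Burkholz and Dubatovka quantify this ability by the correlation of two signals and by the mean and exact distribution of their scalar product. The mean is an arc-cosine kernel, the distribution involves a Bessel function, and the two are usually derived separately. We obtain the whole theorem from one change of variables. In hyperbolic coordinates, the distribution is a marginal and the mean follows from the quotient rule. The proof needs no polar coordinates, no Gaussian integration by parts, and no formula for the probability of a quadrant. We also correct a misprint in the published density and cover singular covariance matrices.

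## 1 Introduction

The success of gradient descent depends on how much information about the data survives the passage through an untrained network. Standard initialization schemes therefore preserve the average size of a signal [6, 8]. Mean field theory adds a second criterion, the correlation between signals of different inputs [12, 14], and studies it for infinitely wide layers. At finite width, both quantities fluctuate from layer to layer [7, 9].

Burkholz and Dubatovka [2] describe these fluctuations exactly. Their main theorem [2, Thm. 5] concerns two signals that pass through a layer of rectified linear units (ReLUs). It joins two lines of work. Its formulas for the mean and the correlation are equivalent to the arc-cosine kernel of Cho and Saul [3], which can also be derived by whitening and polar coordinates [18], by Price's theorem [13, 1], or by Gaussian integration by parts [9]. Its formula for the distribution is a one-sided version of the law of a product of correlated normal variables. That law appears in [16] and has been derived by characteristic functions [11] and by variance-gamma theory [4]; see [5] for its history. A proof assembled from these sources solves two Gaussian integration problems with two sets of tools.

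In this article, we show that one is enough. We describe a neuron that is active for both inputs by the product and the log-ratio of its two values. Integrating out the log-ratio gives the Bessel density, as in the classical calculation for products. Integrating out the product instead gives the mean, because the combination of integrals that occurs in the theorem has an exact derivative as its integrand. The arc-cosine is never computed.

## 2 Propagation of signal pairs through Gaussian network ensembles

### 2.1 Background and notation

We adopt the setting of [2]. Layer $l$ of a fully-connected network has $N_l$ neurons and computes

$$\mathbf h^{(l)}=\mathbf W^{(l)}\mathbf x^{(l-1)}+\mathbf b^{(l)},\qquad \mathbf x^{(l)}=\phi\big(\mathbf h^{(l)}\big),$$

where the measurable function $\phi$ acts componentwise. All parameters are independent, with $w^{(l)}_{kj}\sim\mathcal N(0,\sigma_{w,l}^2)$ and $b^{(l)}_k\sim\mathcal N(0,\sigma_{b,l}^2)$.

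We fix a layer and drop its index where possible. For input $i$, the signal of this layer is $\mathbf x_i$ and that of the preceding layer is $\underline{\mathbf x}_i$. The scalars $h_i$ and $x_i=\phi(h_i)$ refer to one fixed neuron.

We write $\Phi$ for the standard normal distribution function, $\delta_0$ for the unit mass at zero, and $f^{*N}$ for the $N$-fold convolution of a distribution $f$. The modified Bessel function of the second kind is

$$K_0(w)=\frac12\int_{-\infty}^{\infty}e^{-w\cosh t}\,dt,\qquad w>0. \tag{1}$$

In [2], it is introduced by the equivalent textbook formula $\int_0^\infty\cos(w\sinh t)\,dt$ [10, Eqs. 10.32.6 and 10.32.9].

Complete proofs follow in the supplementary material, and none of them relies on a result of [2]. The main theorem is proved in Part B.

### 2.2 General activation functions

Once the preceding layer is fixed, the pre-activations of a neuron are linear in its own Gaussian parameters. This gives the standard reduction to a single neuron, which corresponds to [2, Prop. 2].

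**Proposition 1.** *Consider $D$ inputs and condition on all earlier layers. The vectors $(h_1,\dots,h_D)$ that belong to the $N_l$ neurons are independent and distributed as $\mathcal N(0,V)$, where*

$$v_{ij}=\sigma_w^2\langle\underline{\mathbf x}_i,\underline{\mathbf x}_j\rangle+\sigma_b^2 .$$

*At every depth, the joint distribution of the signals therefore depends on the inputs only through their scalar products.*

### 2.3 Rectified Linear Units (ReLUs)

From now on, $\phi(h)=\max\{0,h\}$ and $D=2$. We assume $v_{11}v_{22}>0$, since otherwise one of the signals vanishes. As in [2], let $\rho=v_{12}/\sqrt{v_{11}v_{22}}$ and

$$g(\rho)=\frac1{\sqrt{2\pi}}\int_0^\infty\Phi\Big(\frac{\rho u}{\sqrt{1-\rho^2}}\Big)e^{-u^2/2}\,du\quad\text{for }|\rho|<1,\qquad g(-1)=0,\quad g(1)=\tfrac12 . \tag{2}$$

**Theorem 2** ([2, Thm. 5]). *Conditional on the preceding layer, for every width $N_l$ and every $\rho\in[-1,1]$,*

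$$\operatorname{Cor}(x_1,x_2)=\frac{\sqrt{1-\rho^2}-1+2\pi\rho\, g(\rho)}{\pi-1}, \tag{3}$$

$$\mathbb E\langle\mathbf x_1,\mathbf x_2\rangle=N_l\sqrt{v_{11}v_{22}}\,\Big(\rho\, g(\rho)+\frac{\sqrt{1-\rho^2}}{2\pi}\Big). \tag{4}$$

*The scalar product $\langle\mathbf x_1,\mathbf x_2\rangle$ has distribution $f_{\rm prod}^{*N_l}$. For $|\rho|<1$,*

$$f_{\rm prod}(y)=\big(1-g(\rho)\big)\delta_0(y)+\frac{\mathbf 1_{\{y>0\}}}{2\pi\sqrt{\det V}}\exp\Big(\frac{v_{12}\,y}{\det V}\Big)K_0\Big(\frac{\sqrt{v_{11}v_{22}}}{\det V}\,y\Big). \tag{5}$$

*For $\rho=-1$, $f_{\rm prod}=\delta_0$. For $\rho=1$, $f_{\rm prod}$ is the equal mixture of $\delta_0$ and the law of $\sqrt{v_{11}v_{22}}\,\chi^2_1$.*

Note that [2] prints $2\det V$ in the exponential of Eq. (5). The factor 2 must be a misprint. For $v_{12}\ne0$, it changes the density in the same direction at every $y>0$, so that the total mass is no longer one. Our exponent agrees with the one for unrectified products [5, Eq. (2.1)].

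For identical inputs, we have $\rho=1$. Expanding the convolution then shows that $|\mathbf x_1|^2/v_{11}$ is $\chi_k^2$-distributed with probability $2^{-N_l}\binom{N_l}{k}$, where $\chi_0^2=0$. This is the transition kernel for the squared norm in [2, Prop. 4].

In [2], the bracket in Eq. (4) is also approximated by $(1+\rho)/4$. We can state the error precisely.

**Corollary 3.** *For all $\rho\in[-1,1]$,*

$$0\le\frac{1+\rho}4-\frac{\mathbb E\langle\mathbf x_1,\mathbf x_2\rangle}{N_l\sqrt{v_{11}v_{22}}}\le\frac14-\frac1{2\pi}.$$

*The lower bound is attained at $\rho=\pm1$ and the upper bound at $\rho=0$.*

## 3 Alternative coordinates for pairs of ReLU signals

A neuron contributes to the scalar product only if $(h_1,h_2)$ lies in the positive quadrant, and its contribution is constant along hyperbolas. We therefore use these hyperbolas as coordinate lines. With $s=\sqrt{1-\rho^2}>0$, we set

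$$\frac{h_1}{\sqrt{v_{11}}}=s\sqrt z\,e^{t/2},\qquad \frac{h_2}{\sqrt{v_{22}}}=s\sqrt z\,e^{-t/2}.$$

The quadrant becomes the half-plane $z>0$, and the Gaussian density becomes a multiple of $e^{-zc(t)}$, where $c(t)=\cosh t-\rho$.

This expression can be integrated in two orders. Starting with $t$ gives Eq. (1) and hence the distribution. Starting with $z$ expresses $g(\rho)$ through $\int c^{-1}dt$ and the mean through $\int c^{-2}dt$. Each of these two integrals contains an arc-cosine. Eq. (4), however, only asks for the combination in which the arc-cosine cancels, and

$$\frac{s^2}{c^2}-\frac{\rho}{c}=\frac{d}{dt}\,\frac{\sinh t}{c}.$$

The term $\sqrt{1-\rho^2}/(2\pi)$ in Eq. (4) is the boundary term of this derivative.

## 4 Comparison of different derivations

The proof in [2] is deferred to a supplement that was not available to us. We thus compare with the most economical derivations of the individual statements that we know.

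Every proof of Theorem 2 has to produce the density (5). The shortest self-contained way is the classical one, which takes the product as a variable and integrates out the other. We do the same and claim no novelty for this step or for hyperbolic coordinates. The derivations differ in what they need *in addition* to obtain Eqs. (3) and (4).

| Route to the mean | Work in addition to the density |
|---|---|
| Arc-cosine kernel [3, 17] | Polar coordinates, a radial integral, a contour integral, and differentiation with respect to a parameter |
| Whitening, as in [18] for the equivalent $\mathbb E\lvert h_1h_2\rvert$ | Independent normal coordinates, polar coordinates, a radial and a trigonometric integral, and identification of $g$ with the angle of a sector |
| Price's theorem [13, 1] | A covariance derivative formula for nonsmooth functions, the closed form of $g$, and integration in $\rho$ |
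| Gaussian integration by parts [9] | Independent normal coordinates, the integration by parts formula, and the Gaussian integrals that it leaves |
| This article | The integrals of $e^{-cz}$ and $ze^{-cz}$, and the quotient rule |

The second and fourth routes are also short if only the mean is wanted. For the full theorem, however, they return to the Gaussian pair and start a second calculation, whereas we read the mean off the formula that already gave the density.

The closest earlier argument is that of Cho and Saul [3]. Their angular integrals, in the form given in [17], turn into our two integrals under $\sin2\alpha=1/\cosh t$, where $\alpha$ is the polar angle. They evaluate both. Our simplification rests on the observations that neither value is needed and that the same coordinates deliver the distribution.

## 5 Discussion

We have derived the correlation, the mean, and the exact finite-width distribution in the theorem of Burkholz and Dubatovka from a single two-dimensional density. After one Jacobian, only calculus in one variable remains. The argument applies to all widths and to all weight and bias variances.

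It relies on centered parameters, as does the theorem. Nonzero means would add terms in $\sqrt z$ to the exponent, so that the density would no longer be exponential in $z$.

## Supplementary material

### A Proof of Proposition 1

The parameters of the current layer are independent of all earlier layers. At neuron $k$, we have $h_i=\sum_jw_{kj}\underline x_{i,j}+b_k$. Thus $(h_1,\dots,h_D)$ is a linear image of a centered Gaussian vector, and expanding $\mathbb E(h_ih_j)$ gives $v_{ij}$. Different neurons use disjoint sets of parameters and are therefore independent. The conditional law of a layer depends only on the scalar products in the preceding one, so the last claim follows by induction. ∎

### B Proof of Theorem 2

Put $X=h_1/\sqrt{v_{11}}$, $Y=h_2/\sqrt{v_{22}}$, $s=\sqrt{1-\rho^2}$, and $\kappa(\rho)=\mathbb E[\phi(X)\phi(Y)]$. By Proposition 1, $\langle\mathbf x_1,\mathbf x_2\rangle$ is a sum of $N_l$ independent copies of

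$$x_1x_2=\sqrt{v_{11}v_{22}}\,\phi(X)\phi(Y).$$

It therefore suffices to study one neuron.

Let $|\rho|<1$. Given $X=u$, the variable $Y\sim\mathcal N(\rho u,s^2)$ is positive with probability $\Phi(\rho u/s)$. Hence Eq. (2) says that $g(\rho)=\mathbb P(X>0,Y>0)$. Outside this quadrant, $x_1x_2=0$. On the quadrant, substitute

$$X=s\sqrt z\,e^{t/2},\qquad Y=s\sqrt z\,e^{-t/2},\qquad z>0,\quad t\in\mathbb R .$$

This is a bijection with $XY=s^2z$, $X^2+Y^2=2s^2z\cosh t$, and absolute Jacobian $s^2/2$. The Gaussian probability element becomes

$$\frac1{2\pi s}\exp\Big(-\frac{X^2+Y^2-2\rho XY}{2s^2}\Big)\,dX\,dY=\frac{s}{4\pi}\,e^{-z(\cosh t-\rho)}\,dz\,dt. \tag{6}$$

*Distribution.* By Eq. (1), the integral of (6) over $t$ is $\frac{s}{2\pi}e^{\rho z}K_0(z)\,dz$. Since $\det V=v_{11}v_{22}s^2$, the rescaling $y=\sqrt{v_{11}v_{22}}\,s^2z$ gives the density in Eq. (5). The remaining mass $1-g(\rho)$ lies at zero.

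*Mean.* Integrate $s^2z-\rho$ against (6), this time starting with $z$. The integral converges absolutely because $\cosh t-\rho\ge(1-|\rho|)\cosh t$. We obtain

$$\begin{aligned}
\kappa(\rho)-\rho\,g(\rho)
&=\frac s{4\pi}\int_{-\infty}^\infty\Big(\frac{1-\rho^2}{(\cosh t-\rho)^2}-\frac{\rho}{\cosh t-\rho}\Big)dt\\
&=\frac s{4\pi}\int_{-\infty}^\infty\frac{1-\rho\cosh t}{(\cosh t-\rho)^2}\,dt
=\frac s{4\pi}\Big[\frac{\sinh t}{\cosh t-\rho}\Big]_{-\infty}^{\infty}
=\frac s{2\pi}.
\end{aligned}$$

This proves Eq. (4) for $|\rho|<1$.

*Singular cases.* For $\rho=-1$, we have $Y=-X$ and $\phi(X)\phi(Y)=0$. For $\rho=1$, we have $Y=X$ and $\phi(X)\phi(Y)=X^2\mathbf 1_{\{X>0\}}$. The symmetry of $X$ gives the stated distributions, as well as $\kappa(-1)=0$ and $\kappa(1)=1/2$, in agreement with Eq. (4).

*Correlation.* The variables $\phi(X)$ and $\phi(Y)$ have the same law, which does not depend on $\rho$. Their second moment is $\kappa(1)=1/2$. By independence at $\rho=0$, their squared mean is $\kappa(0)=1/(2\pi)$. Therefore

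$$\operatorname{Cor}(x_1,x_2)=\frac{\kappa(\rho)-\kappa(0)}{\kappa(1)-\kappa(0)}=\frac{2\pi\rho\,g(\rho)+s-1}{\pi-1},$$

which is Eq. (3). ∎

### C Proof of Corollary 3

Only here do we use the value of $g$, which is due to Sheppard [15]. Write $Y=\rho X+sW$ with $X$ and $W$ independent and standard normal. In the $(X,W)$-plane, the event $\{X>0,Y>0\}$ is a sector of angle $\pi/2+\arcsin\rho$. Rotational invariance gives $g(\rho)=\frac14+\frac{\arcsin\rho}{2\pi}$.

Differentiating $\kappa=\rho g+s/(2\pi)$ now yields $\kappa'=g$ on $(-1,1)$. The continuous function $(1+\rho)/4-\kappa(\rho)$ thus has derivative $-\arcsin(\rho)/(2\pi)$ and vanishes at $\pm1$. It is therefore nonnegative and attains its maximum $\frac14-\frac1{2\pi}$ at zero. ∎

### D The two formulas for $K_0$

Part B uses only Eq. (1). For completeness, we recall the classical reason why the formula in [2] defines the same function. Apply Cauchy's theorem to $e^{iw\sinh\zeta}$ on the rectangle with corners $0$, $T$, $T+i\pi/2$, and $i\pi/2$. The left side contributes a purely imaginary number. On the right side, $\zeta=T+i\theta$, the modulus is $e^{-w\cosh T\sin\theta}$, so this contribution vanishes as $T\to\infty$ by dominated convergence. On the top side, $\zeta=t+i\pi/2$, the integrand is $e^{-w\cosh t}$. Taking real parts gives

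$$\int_0^\infty\cos(w\sinh t)\,dt=\int_0^\infty e^{-w\cosh t}\,dt=K_0(w).$$
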